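\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,hscale=0.75]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[A short proof of the complexity bounds for optimal CVTs]
{A Short Proof of the Complexity Bounds for Optimal Centroidal Voronoi
Tessellations in 3D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In connection with Gersho's conjecture, Choksi and Lu bounded the diameter,
the volume and the number of faces of every cell of an optimal centroidal
Voronoi tessellation of the cube, and estimated the minimal energy from below.
We give a short, self-contained proof of their theorem, with better constants.
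All the bounds on the cells come from one inequality between two arbitrary
cells, applied once to the largest cell and once to the smallest. A few more
lines lower the bound on the number of faces from more than $10^{18}$ to $3718$.
\end{abstract}

\maketitle

\textbf{Classification.} 52C35, 52C45, 49Q20.

\section{Introduction}

Optimal quantization asks how well a continuous distribution can be
represented by finitely many points (cf.\ \cite{DFG,GL}). Let $Q=[0,1]^3$, and
let $Y\subseteq Q$ be a finite set, whose points are called \emph{generators}.
The \emph{Voronoi cell} of $y\in Y$ is
\[
V_y:=\{x\in Q:\ |x-y|=\dist(x,Y)\}.
\]
The cells are convex polytopes of positive volume, they have disjoint
interiors, and they cover $Q$. The energy of $Y$ is
\begin{equation}\label{energy}
E(Y):=\int_Q\dist^2(x,Y)\dd x=\sum_{y\in Y}\int_{V_y}|x-y|^2\dd x .
\end{equation}
We write $Y_n$ for any minimizer of $E$ among sets of $n$ points. Adding a
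point never raises the energy, so $Y_n$ is also a minimizer among sets of at
most $n$ points. Each of its generators is the centroid of its own cell, and the
cells are said to form an \emph{optimal centroidal Voronoi tessellation} (CVT).

Gersho \cite{Ge} conjectured that, as $n\to\infty$, the cells of $Y_n$ approach
rescaled congruent copies of one polytope. In the plane the regular hexagon has
this role, by the work of Fejes T\'oth and Gruber (see \cite{Gr1}). In space the
candidate is the truncated octahedron, the cell of the body centered cubic
lattice. This lattice is optimal among lattices \cite{BS} and is stable under
small periodic perturbations \cite{AI,LX}, but the conjecture is open. As a step
towards it, Choksi and Lu \cite{CL} proved explicit bounds on the size and the
number of faces of every cell of $Y_n$.

Our aim is to give a simpler proof of their theorem. We move one generator and
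compute two integrals exactly. Handing the cell $V_y$ over to the nearest other
generator, at distance $\sigma_y$ from $y$, costs $|V_y|\sigma_y^2$. The
generator thus freed is placed at the centroid of a shrunken copy of any cell
$V_w$. This gains a fixed multiple of $|V_w|r_w^2$, where $r_w$ is the radius of
$V_w$ about $w$. Minimality then gives
\[
|V_w|\,r_w^2\le 29\,|V_y|\,\sigma_y^2 .
\]
The lower bounds follow on taking for $V_w$ the largest cell, and the upper
bounds on taking for $V_y$ the smallest.

\section{Optimal CVT: earlier results and the statement of the theorem}

\subsection{Earlier Approaches}

Deleting a generator and inserting it elsewhere is a standard device in this
subject. Gruber \cite{Gr2} proved that minimizers have separation and covering
radius of order $n^{-1/3}$, with unspecified constants. Bounds on the cells, again
with unspecified constants, follow from these two properties; see
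\cite[Corollary~2.2]{TCL} for the case of surfaces. Graf, Luschgy and Pag\`es
\cite{GLP} treat general densities through their micro-macro inequalities, which
estimate the effect of inserting or deleting a point. Despr\'es and Geshkovski
\cite[proof of Corollary~3.2]{DG} give a short proof of separation in the plane,
taking the bound on the covering radius from the literature.

The closest work is \cite{CL} itself. There the gain from an insertion is
estimated in two ways, by comparison with cones and by cutting with six
half-spaces. Three separate deletion arguments follow: one for the lower bound on
the diameter, one for the separation, and one for the upper bound on the
diameter. The last also needs two counting arguments, to find a cell that is cheap
to delete, and a cone inscribed in the cell of largest diameter. Lemma
\ref{exchange} below takes the place of these steps.

Several of our ingredients are borrowed. The point we insert is the one chosen in
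\cite[Lemma~3.1]{CL}, and the count in Section \ref{sec-faces} is also from
\cite{CL}. The parallel axis identity and the centroid condition are classical,
and the use of that identity to price a merger is familiar from clustering
\cite{Wa}. The two arguments of Section \ref{sec-energy} are the classical
subdivision argument and ball bound (see \cite{Za,GL}). What we add is the use of
a homothetic copy of a cell, which lets the same identity evaluate the gain as well
as the cost, and the observation that the resulting inequality gives all the
bounds at once.

\subsection{The Statement of the Theorem}

Let $\omega_3:=4\pi/3$, and let $B(y,r)$ denote the closed ball with center $y$
and radius $r$.

\begin{thm}\label{main}
Let $n\ge1$, and let $Y_n$ be a minimizer of \eqref{energy}.

\noindent (i) Every Voronoi cell $V$ of $Y_n$ satisfies
\begin{gather}
\diam(V)\ge 0.318\,n^{-1/3},\label{diam-low}\\
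|V|\ge \tfrac1{60}\,n^{-1},\label{vol-low}\\
\diam(V)\le 38\,n^{-1/3},\label{diam-high}\\
V\text{ has at most }5\cdot10^7\text{ faces}.\label{faces}
\end{gather}

\noindent (ii) The limit $\tau:=\lim_{m\to\infty}m^{2/3}E(Y_m)$ exists, and
\begin{gather}
n^{2/3}E(Y_n)\ge\tau,\label{en}\\
\tau\ge\tfrac35\,\omega_3^{-2/3}=\tfrac{4\pi}5\,\omega_3^{-5/3}\approx0.2309 .
\label{tau}
\end{gather}
\end{thm}

This contains \cite[Theorem~2.3]{CL}. The four bounds in part (i) of that theorem
are $\Gamma_3n^{-1/3}$, $\omega_3\Gamma_5^3n^{-1}$, $\Gamma_4(n-2)^{-1/3}$ and
$N_*$, where
\[
\Gamma_3<0.3178,\qquad \omega_3\Gamma_5^3<10^{-8},\qquad
\Gamma_4>260,\qquad N_*>10^{18}.
\]
These inequalities hold both for the defining formulas and for the decimal values
printed in the arXiv version of \cite{CL}. The lower bound on $\tau$ given there is
half of \eqref{tau}. The proof of Theorem \ref{main} occupies Sections
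\ref{sec-cells}--\ref{sec-lemmas} and relies on none of the results cited above.

\section{The proof of Theorem \ref{main}(i)}\label{sec-cells}

For $n=1$ the only cell is $Q$, and \eqref{diam-low}--\eqref{faces} are evident.
Let $n\ge2$, and for $y\in Y_n$ put
\[
r_y:=\max_{x\in V_y}|x-y|,\qquad
\sigma_y:=\min_{y'\in Y_n\setminus\{y\}}|y-y'| .
\]
We use two lemmas, which are proved in Section \ref{sec-lemmas}.

\begin{lem}[Exchange inequality]\label{exchange}
For all $y,w\in Y_n$, distinct or not,
\[
|V_w|\,r_w^2\le 29\,|V_y|\,\sigma_y^2 .
\]
\end{lem}

\begin{lem}\label{inner}
For all $y\in Y_n$ we have $\sigma_y\le2\diam(V_y)$ and
$\sigma_y^2\le12\,|V_y|^{2/3}$.
\end{lem}

\subsection{The largest cell: proof of statements \eqref{diam-low} and
\eqref{vol-low}}

Let $V_w$ be a cell of largest volume, so that
$n^{-1}\le|V_w|\le\omega_3r_w^3$. Since $\omega_3^{2/3}<2.6$, Lemma
\ref{exchange} gives, for every $y\in Y_n$,
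\[
|V_y|\,\sigma_y^2\ \ge\ \frac{n^{-5/3}}{29\,\omega_3^{2/3}}\ \ge\
\frac{n^{-5/3}}{76}.
\]
The cell $V_y$ fits in a cube of side $\diam(V_y)$, so $|V_y|\le\diam(V_y)^3$. By
Lemma \ref{inner}, the left-hand side above is therefore at most $4\diam(V_y)^5$,
and also at most $12|V_y|^{5/3}$. Hence
\[
\diam(V_y)\ge304^{-1/5}\,n^{-1/3},\qquad |V_y|\ge912^{-3/5}\,n^{-1}.
\]
It remains to note that $304\cdot0.318^5<1$ and $912^3<60^5$. \qed

\subsection{The smallest cell: proof of statement \eqref{diam-high}}

Let $V_y$ be a cell of smallest volume, and let $w\in Y_n$ be arbitrary. Then
$|V_y|\le|V_w|$ and $|V_y|\le n^{-1}$, so the two lemmas give
\[
r_w^2\le29\,\sigma_y^2\le348\,|V_y|^{2/3}\le348\,n^{-2/3}.
\]
Thus $r_w\le R:=19\,n^{-1/3}$, and $\diam(V_w)\le2R$. \qed

\subsection{The number of faces: proof of statement \eqref{faces}}
\label{sec-faces}

Call $y'\in Y_n\setminus\{y\}$ a \emph{neighbor} of $y$ if $V_{y'}$ meets $V_y$.
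Each face of $V_y$ spans either one of the six planes bounding $Q$ or the plane
bisecting $y$ and a neighbor, and distinct faces span distinct planes. The cells of
the neighbors lie in $B(y,3R)$, and each has volume at least $1/(60n)$. The number of
faces is therefore at most $6+60\cdot57^3\,\omega_3<5\cdot10^7$. \qed

\section{The minimal energy: proof of Theorem \ref{main}(ii)}\label{sec-energy}

\subsection{Proof of \eqref{en}}

Fix $n$. For $m\ge n$ let $k:=\lfloor(m/n)^{1/3}\rfloor$. Cut $Q$ into $k^3$ equal
cubes and put a scaled copy of $Y_n$ in each. This uses at most $m$ points, and each
small cube contributes at most $k^{-5}E(Y_n)$ to the energy. Hence
$E(Y_m)\le k^{-2}E(Y_n)$, and
\[
\limsup_{m\to\infty}m^{2/3}E(Y_m)\le n^{2/3}E(Y_n).
\]
As $n$ is arbitrary, the sequence $m^{2/3}E(Y_m)$ converges to its infimum. \qed

\subsection{Proof of \eqref{tau}}

The points within distance $t$ of $Y_n$ fill a volume of at most $n\omega_3t^3$. With
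$\rho:=(n\omega_3)^{-1/3}$ we get
\[
E(Y_n)=\int_0^\infty2t\,\bigl|\{x\in Q:\dist(x,Y_n)>t\}\bigr|\dd t
\ge\int_0^\rho2t\Bigl(1-\frac{t^3}{\rho^3}\Bigr)\dd t=\frac35\rho^2 .
\]
Multiply by $n^{2/3}$ and let $n\to\infty$. \qed

\section{Proofs of Lemmas \ref{exchange} and \ref{inner}}\label{sec-lemmas}

\begin{proof}[Proof of Lemma \ref{exchange}]
If $A$ is a convex body with centroid $c$, and $q\in\R^3$, then
\begin{equation}\label{axis}
\int_A\bigl(|x-q|^2-|x-c|^2\bigr)\dd x=|A|\,|q-c|^2 ,
\end{equation}
because the integrand is affine in $x$, so that its mean is its value at $c$. This
is the parallel axis identity. It shows that moving a generator $y$ to the centroid
$c$ of $V_y$ lowers the energy by at least $|V_y||y-c|^2$. Hence every point of
$Y_n$ is the centroid of its cell.

Choose $z\in V_w$ with $|z-w|=r_w$, and shrink $V_w$ towards $z$:
\[
A:=\tfrac25z+\tfrac35V_w,\qquad p:=\tfrac25z+\tfrac35w .
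\]
Then $A\subseteq V_w$ by convexity, $p$ is the centroid of $A$, and
\[
|A|=\bigl(\tfrac35\bigr)^3|V_w|,\qquad |p-w|=\tfrac25r_w .
\]
Choose $y'\in Y_n$ with $|y-y'|=\sigma_y$, and let
$Y':=(Y_n\setminus\{y\})\cup\{p\}$. We claim that for all $x\in Q$,
\begin{multline}\label{pointwise}
\dist^2(x,Y')-\dist^2(x,Y_n)\\
\le\mathbf 1_{V_y}(x)\bigl(|x-y'|^2-|x-y|^2\bigr)
-\mathbf 1_A(x)\bigl(|x-w|^2-|x-p|^2\bigr).
\end{multline}
The first term on the right is nonnegative, by the definition of $V_y$. So for
$x\in A$ the claim follows from $\dist(x,Y_n)=|x-w|$ and $p\in Y'$. For
$x\in V_y\setminus A$ it follows from $\dist(x,Y_n)=|x-y|$ and $y'\in Y'$. For any
other $x$, the generators nearest to $x$ still belong to $Y'$, so the left-hand side
is at most $0$.

Now integrate \eqref{pointwise}, and apply \eqref{axis} to $V_y$ and to $A$. Since
$Y'\subseteq Q$ has at most $n$ points,
\[
0\le E(Y')-E(Y_n)\le
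|V_y|\,\sigma_y^2-\bigl(\tfrac35\bigr)^3\bigl(\tfrac25\bigr)^2|V_w|\,r_w^2 .
\]
Finally, $(3/5)^3(2/5)^2=108/3125>1/29$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{inner}]
By the triangle inequality, $V_y$ contains $Q\cap B(y,\sigma_y/2)$. This set contains
$y$ and the midpoint between $y$ and a nearest other generator, which gives the first
inequality. As $Q$ is convex and has diameter $\sqrt3$, the set also contains the cube
$y+\lambda(Q-y)$ with $\lambda:=\sigma_y/(2\sqrt3)\le1/2$. Thus
$|V_y|\ge\lambda^3$, which is the second inequality.
\end{proof}

The proof of Theorem \ref{main} is now complete.

\section{Towards Gersho's conjecture: a smaller number of faces}

The approach to Gersho's conjecture proposed in \cite{CL} involves a computation over
polytopes with at most $N_*$ faces, and its authors ask for a smaller value of $N_*$.
The case $w=y$ of Lemma \ref{exchange} provides one. It reads
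\begin{equation}\label{aspect}
r_y^2\le29\,\sigma_y^2\qquad\text{for all }y\in Y_n ,
\end{equation}
and sharpens \cite[Lemma~3.2]{CL}. In mesh generation, sets with such a property are
called well spaced. It is known that their points have boundedly many neighbors,
because the directions to the neighbors are separated \cite{MTTW,CDEFT}. The next proof
is an explicit version of that idea.

\begin{prop}\label{few}
Every Voronoi cell of a minimizer $Y_n$ has at most $3718$ faces.
\end{prop}

\begin{proof}
Let $n\ge2$ and take the origin at $y\in Y_n$. Let $y_1=au$ and $y_2=bv$ be distinct
neighbors of $y$, where $|u|=|v|=1$ and $a\ge b>0$. Pick $x\in V_y\cap V_{y_1}$. From
$|x|=|x-y_1|\le|x-y_2|$ we get $2x\cdot u=a$ and $2x\cdot v\le b$. Hence $x\ne0$, and
\[
0\le a-b\le2|x|\,|u-v|,\qquad ab\le a^2\le4|x|^2 .
\]
Applying \eqref{aspect} at $y_1$, and using $|x|\le r_{y_1}$, we find
\[
\frac{|x|^2}{29}\le\sigma_{y_1}^2\le|y_1-y_2|^2
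=(a-b)^2+ab\,|u-v|^2\le8|x|^2|u-v|^2 .
\]
So $|u-v|\ge\varepsilon:=232^{-1/2}$. The caps
$\{\xi\in S^2:|\xi-u|<\varepsilon/2\}$, one for each neighbor, are therefore disjoint,
and each has area $\pi\varepsilon^2/4$. Thus $y$ has at most
$16/\varepsilon^2=3712$ neighbors, and $\partial Q$ accounts for at most six more faces.
\end{proof}

\section{Conclusion and further directions}

A single exchange inequality yields all the geometric bounds of \cite{CL}, for every
$n$ and with no separate treatment of the cells at the boundary. Its proof uses only the
convexity of the domain. In any convex body $\Omega\subset\R^N$, shrinking by the ratio
$1/2$ gives Lemma \ref{exchange} with $2^{N+2}$ in place of $29$, and the proof of Lemma
\ref{inner} gives $|V_y|\ge|\Omega|\,(\sigma_y/(2\diam\Omega))^N$. The arguments of
Section \ref{sec-cells} then apply at the scale $n^{-1/N}$. In three dimensions, the
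bound of Proposition \ref{few} is still far above the $14$ faces of the truncated
octahedron, and we make no claim that it brings Gersho's conjecture within reach of
computation.

\end{document}
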